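# Lower Bounds on the Size of Synthesis LMIs for Discrete-Time Linear Systems with i.i.d. Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how far the state feedback LMI of Hosoe and Hagiwara can be shortened without changing its solution set. For a system with $n$ states, $m$ inputs and i.i.d. coefficients whose second-moment matrix has rank $r\le n(n+m)$, that LMI has size $n(r+1)$. We construct systems for which every LMI in the same variables and with the same solutions has size $\Omega(nr)$. The worst-case size is therefore $\Theta(n^2(n+m))$. Even the leading constant in $n(r+1)$ is optimal when $n,r\to\infty$ with $r=o(n(n+m))$. We then allow arbitrarily many slack variables and show that the worst-case size becomes $\Theta(n\sqrt r)$ for $2\le r\le n$. In particular, no such description has size linear in $n$ for all single-input systems. The bounds concern exact descriptions of Lyapunov matrices together with gains. The gains alone admit a known smaller parametrization.

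## I. Introduction

Hosoe and Hagiwara [1] showed that a linear system with i.i.d. coefficients is stabilizable in the second moment by static state feedback exactly when a certain linear matrix inequality (LMI) is feasible. Its variables are $X=P^{-1}$ and $Y=FX$, where $P$ is a Lyapunov matrix and $F$ a gain, as in deterministic synthesis [4]. Its size, however, is $n+n^2(n+m)$ in place of $2n$. A rank-revealing factorization lowers this to $n(r+1)$, where $r$ is the rank of the second-moment matrix of the coefficients [2], [3]. Since $r$ can equal $n(n+m)$, the recent study [3] turns to smaller conditions that are only sufficient.

It is thus natural to ask whether the large size comes from the derivation or from the solution set itself. We show that it comes from the set. Without slack variables, the worst case requires size of order $nr$ for all $r\le n(n+m)$. With slack variables it requires, and admits, size of order $n\sqrt r$ for $r\le n$. The examples for the first bound are explicit, and those for the second are generic members of an explicit family.

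We know of no earlier lower bound for this LMI, and the closest general results fall short of these orders. The degree of the boundary bounds the size from below [5], but it is at most $n^2+2n$ here. Kummer [6] studied the ball in ${\bf R}^N$, for which Li and Shu [7] recently obtained the tight bounds $N$ without and $\lceil2\sqrt{N-1}\rceil$ with slack variables. Our sets have dimension $O(n^2)$ when $m=O(n)$, so sections that are balls can yield only orders $n^2$ and $n$. We obtain $n^3$ and $n^{3/2}$. Superpolynomial bounds are known for other families of sets [8], [9], and some hyperbolicity cones have no LMI description at all [10].

Several ingredients are borrowed. Counting dimensions of kernel vectors at the boundary is in the spirit of [7]. The passage from slack variables to a factorization is due to Gouveia, Parrilo and Thomas [11], and local expansion of such factorizations goes back to Scheiderer [12]. We rescale factors as in [13] and use an observation of Flanders [14]. The new steps are an orthogonality argument that makes the bounds for many ellipsoidal cylinders add up, and a rank argument for the derivatives of a factorization.

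Section II formulates the problem and gives upper bounds. Sections III and IV prove the lower bounds without and with slack variables. Section V gives examples and discusses the scope of the results.

We write ${\bf S}^n$ for the real symmetric $n\times n$ matrices, and order them by definiteness. The symbols $\|\cdot\|_F$, $(\cdot)^+$ and ${\rm row}(\cdot)$ denote the Frobenius norm, the pseudoinverse and the row vector listing the entries of a matrix. A block $*$ is determined by symmetry. We use three standard facts [16]:

- A semialgebraic family of nonempty sets has a semialgebraic selection.
- A semialgebraic map on an open set is $C^1$ on a dense open subset.
- Semialgebraic maps do not increase dimension.

## II. The Synthesis LMI and Its Descriptions

### A. Systems and Solution Set

Consider the system
$$x_{k+1}=A(\xi_k)x_k+B(\xi_k)u_k,\qquad x_k\in{\bf R}^n,\quad u_k\in{\bf R}^m, \tag{1}$$
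under the assumption of [1].

**Assumption 1.** The random vectors $\xi_k$ are i.i.d., and the entries of $G:=[A(\xi_0),B(\xi_0)]$ are square integrable.

We call the rank $r$ of $E[{\rm row}(G)^T{\rm row}(G)]$ the *rank of the system*, and assume $r\ge1$. Factoring this matrix gives constant matrices $G_1,\dots,G_r$ with
$$\Phi(P):=E[G^TPG]=\sum_{j=1}^rG_j^TPG_j .$$
Let ${\bf G}$ be their vertical stack, and let $W=[X;Y]$ be the vertical stack of $X\in{\bf S}^n$ and $Y\in{\bf R}^{m\times n}$. Up to a permutation and the rank reduction, the LMI of [1, Theorem 4] is
$$\begin{bmatrix}X&*\\ {\bf G}W&I_r\otimes X\end{bmatrix}>0. \tag{2}$$
Its solution set is the open convex cone
$${\cal K}=\{W:\ X>0,\ \ X>W^T\Phi(X^{-1})W\}.$$
Thus $W\in{\cal K}$ means that $x^TX^{-1}x$ is a strict Lyapunov function in the second moment under the gain $YX^{-1}$.

### B. Size of a Description

**Definition 1.** A *description* of ${\cal K}$ of size $s$ is an affine map $L(W,\omega)$ with values in ${\bf S}^s$ such that
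$${\cal K}=\{W:\ L(W,\omega)>0\text{ for some }\omega\}.$$
The entries of $\omega$ are called slack variables. The least size of a description is denoted by $s_{\rm x}({\cal K})$. The least size of one without slack variables is denoted by $s({\cal K})$.

Several simultaneous LMIs count as one block-diagonal LMI. No restriction is placed on how $L$ depends on the system. We write $\bar s(n,m,r)$ and $\bar s_{\rm x}(n,m,r)$ for the largest values of these sizes over all systems (1) of rank at most $r$ with ${\cal K}\neq\emptyset$.

### C. Upper Bounds

The following theorem gives the sizes against which the lower bounds will be measured. The first construction compresses (2) to the span of its kernel vectors, a device also used in [15]. The second imitates the square-root description of the ball.

**Theorem 1.** Under Assumption 1,
$$s({\cal K})\le n+\min\Big\{nr,\ \tfrac12n(n+1)(n+m)\Big\},\qquad s_{\rm x}({\cal K})\le n\big(2\lceil\sqrt r\rceil+1\big).$$

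*Proof.* Let ${\cal U}\subset{\bf R}^{nr}$ be spanned by the vectors $(I_r\otimes P){\bf G}w$ with $P\in{\bf S}^n$ and $w\in{\bf R}^{n+m}$. By bilinearity, $\dim{\cal U}\le n(n+1)(n+m)/2$. For $X>0$, the minimizer over $z$ of $2z^T{\bf G}Wx+z^T(I_r\otimes X)z$ lies in ${\cal U}$. Hence restricting (2) to ${\bf R}^n\oplus{\cal U}$ leaves its Schur complement unchanged. This gives the first bound.

Next let $q=\lceil\sqrt r\rceil$. Arrange $G_1W,\dots,G_rW$, padded with zero blocks, into a $q\times q$ block matrix $\Gamma$. The diagonal blocks of $\Gamma^T(I_q\otimes X^{-1})\Gamma$ sum to $W^T\Phi(X^{-1})W$. Therefore
$$\begin{bmatrix}\Omega&*\\ \Gamma&I_q\otimes X\end{bmatrix}>0,\qquad X>\sum_{i=1}^q\Omega_{ii}$$
describes ${\cal K}$ with the slack variable $\Omega\in{\bf S}^{nq}$. ∎

## III. Lower Bound without Slack Variables

### A. Systems with Independent Random Columns

Let $\rho_1,\dots,\rho_T$ be positive integers with sum $r$ and maximum $\rho$. We consider two cases.

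- Case A: $a=T$, and the randomness enters the matrix $A$.
- Case B: $a=2$ and $T\le m$, and the randomness enters the matrix $B$.

Suppose that $h:=n-a-2\rho\ge1$, and split the state space as ${\bf R}^a\oplus{\bf R}^h\oplus{\bf R}^{2\rho}$.

Take pairwise linearly independent unit vectors $c_1,\dots,c_T\in{\bf R}^2$. Let $R_t$ consist of the first $\rho_t$ columns of $\rho_t^{-1/2}c_t\otimes I_\rho$. Then $\|R_t\|_F=1$, and $[R_t,R_{t'}]$ has full column rank for $t\ne t'$.

Let $\xi_0$ consist of independent standard Gaussian vectors $\xi_0^{(t)}\in{\bf R}^{\rho_t}$. Let the $t$th column of $A(\xi_0)$ in Case A, or of $B(\xi_0)$ in Case B, be $[0;0;R_t\xi_0^{(t)}]$. All other columns are zero. The system has rank $r$.

**Theorem 2.** For this system, ${\cal K}\neq\emptyset$ and $s({\cal K})\ge hr$.

*Proof.* We restrict $W$ to the subspace on which $X={\rm diag}(\Theta,M)$, with $\Theta\in{\bf S}^a$ and $M\in{\bf S}^{h+2\rho}$, and on which $Y=0$ in Case A and $Y=[Y_1,0]$ with $Y_1\in{\bf R}^{m\times2}$ in Case B. Let $y_t^T$ be the $t$th row of $\Theta$ in Case A and of $Y_1$ in Case B. Let $\sigma$ collect the variables other than $M$.

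On this subspace, $(\sigma,M)\in{\cal K}$ if and only if
$$M>0,\qquad S:=\Theta-\sum_t\phi_t(M)\,y_ty_t^T>0, \tag{3}$$
where $\phi_t(M)={\rm tr}([0;R_t]^TM^{-1}[0;R_t])$. The choice $\Theta=I/2$, $M=I$, $Y=0$ is feasible. Consequently, any point with $M>0$ and $S\ge0$, which satisfies (2) non-strictly, is a limit of feasible points.

Let $L(\sigma,M)=L_1(\sigma)+L_2(M)$ be the restriction of a description of size $s$ without slack variables, where $L_2$ is linear. For $D\in{\bf R}^{h\times2\rho}$ and $Z\in{\bf R}^{h\times\rho_t}$, define
$$M_D=\begin{bmatrix}I&-D\\-D^T&I+D^TD\end{bmatrix},\qquad \psi_{t,Z}(N)={\rm tr}\big([Z;R_t]^TN[Z;R_t]\big).$$
If $DR_t=Z$, then $M_D^{-1}[0;R_t]=[Z;R_t]$. Hence $\phi_t(M_D)=\psi_{t,Z}(M_D)=1$, and the differential of $\phi_t$ at $M_D$ is $-\psi_{t,Z}$. Put $g_t=e_t$ in Case A and $g_t=c_t$ in Case B.

*Step 1: kernel vectors.* We show that for each $t$ and $Z$ there is $v_{t,Z}\in{\bf R}^s$ with
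$$v_{t,Z}^TL(\sigma,M)v_{t,Z}=g_t^T\Theta g_t-2y_t^Tg_t+\psi_{t,Z}(M)\quad\text{for all }(\sigma,M). \tag{4}$$
Take $M=M_D$ with $DR_t=Z$. In Case A take $\Theta=(I+e_te_t^T)/2$. In Case B take $\Theta=I$, $y_t=c_t$ and the other rows of $Y_1$ zero.

At this point $S\ge0$, $\ker S={\bf R}g_t$ and $y_i^Tg_t=\delta_{it}$. The smallest eigenvalue of $S$ is therefore smooth nearby. Its differential is the right-hand side of (4), a nonzero linear function that vanishes at the point. So the boundary of (3) is smooth there, and its supporting hyperplane is unique.

The matrix $L$ is singular at this point. For a nonzero kernel vector $v$, the affine function $v^TL(\cdot)v$ vanishes there and is positive on the set (3). It is thus a positive multiple of the right-hand side of (4), and we rescale $v$.

*Step 2: orthogonality.* Let $t\ne t'$, and let $Z,Z'$ be arbitrary. Write $v,v',\psi,\psi'$ for the objects associated with $(t,Z)$ and $(t',Z')$. We show that the linear function
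$$\beta(N):=v^TL_2(N)v'$$
vanishes identically.

Since $[R_t,R_{t'}]$ has full column rank, there is $D$ with $DR_t=Z$ and $DR_{t'}=Z'$. Fix $\sigma$ as follows. Let $y_t,y_{t'}$ be the basis of ${\rm span}\{g_t,g_{t'}\}$ dual to $g_t,g_{t'}$, let the other $y_i$ be zero, and let $\Theta=y_ty_t^T+y_{t'}y_{t'}^T$. This is consistent in Case A, where $y_t=e_t$ and $y_{t'}=e_{t'}$.

If $M>0$, $\phi_t(M)\le1$ and $\phi_{t'}(M)\le1$, then $S\ge0$ and hence $L(\sigma,M)\ge0$. The Cauchy–Schwarz inequality and (4) give
$$\big(v^TL(\sigma,M)v'\big)^2\le\psi(M-M_D)\,\psi'(M-M_D).$$
The choice $M=M_D$ shows that $v^TL(\sigma,M_D)v'=0$. Therefore, for all such $M$,
$$\beta(M-M_D)^2\le\psi(M-M_D)\,\psi'(M-M_D). \tag{5}$$

Take $N$ with $\psi(N)=0<\psi'(N)$, and put
$$M(\tau)=\phi_t(M_D+\tau N)\,(M_D+\tau N)=M_D+\tau N+O(\tau^2).$$
By homogeneity, $\phi_t(M(\tau))=1$. Moreover, $\phi_{t'}(M(\tau))<1$ for small $\tau>0$. In (5), the left-hand side is $\tau^2\beta(N)^2+O(\tau^3)$, while the right-hand side is $O(\tau^3)$. Hence $\beta(N)=0$.

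The functions $\psi$ and $\psi'$ are linearly independent, because $R_tR_t^T$ and $R_{t'}R_{t'}^T$ are. So $\beta$ vanishes on an open half of the hyperplane $\ker\psi$, and thus on all of it. By symmetry it also vanishes on the different hyperplane $\ker\psi'$. This proves $\beta=0$.

*Step 3: dimensions.* Increasing $M$ preserves (3), so $L_2(N)\ge0$ for $N\ge0$. With $\Delta=L_2(I)$, we obtain $\pm L_2(N)\le\|N\|\Delta$. In particular, $\ker\Delta\subset\ker L_2(N)$ for every $N$.

Let ${\cal V}_t$ be the span of the vectors $\Delta^{1/2}v_{t,Z}$ over all $Z$. These subspaces of ${\bf R}^s$ are mutually orthogonal by Step 2.

By (4), $\psi_{t,Z}(N)=v_{t,Z}^TL_2(N)v_{t,Z}$. The inclusion of kernels shows that this is a fixed quadratic function of $\Delta^{1/2}v_{t,Z}$. The matrix representing $\psi_{t,Z}$ has the off-diagonal block $ZR_t^T$, which determines $Z$ linearly. Hence a polynomial map sends ${\cal V}_t$ onto ${\bf R}^{h\times\rho_t}$, and $\dim{\cal V}_t\ge h\rho_t$. Summing over $t$ gives $s\ge hr$. ∎

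### B. Worst-Case Size

Choosing the parameters leads to the following comparison with (2).

**Corollary 1.** Let $1\le r\le n(n+m)$ and $\epsilon=r/(n(n+m))$. Then
$$nr\Big(1-4\sqrt\epsilon-\frac4n\Big)\le\bar s(n,m,r)\le n(r+1). \tag{6}$$
In particular, $\bar s(n,m,r)/(n(r+1))\to1$ if $n,r\to\infty$ and $\epsilon\to0$. For $n\ge16$ and all such $r$, we have $\bar s(n,m,r)\ge nr/512$.

*Proof.* We may assume that the left-hand side of (6) is positive. If $m\le n$, use Case A with $T\le\lceil\sqrt{2r}\rceil$ and $\rho\le\lceil\sqrt{r/2}\rceil$. Then
$$a+2\rho\le\sqrt{8r}+3\le4\sqrt\epsilon\,n+3.$$
If $m>n$, use Case B with $\rho\le\lceil r/m\rceil$. Then $a+2\rho\le4\epsilon n+4$. In both cases Theorem 2 gives (6).

For the last assertion, apply (6) to $r'=\min\{r,\lfloor n(n+m)/64\rfloor\}$. We have $r'\ge r/128$, and the factor in parentheses is at least $1/4$. ∎

The lower bound does not depend on the exact zeros in the construction.

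**Corollary 2.** Suppose ${\cal K}\ne\emptyset$. Then $s({\cal K})$ does not decrease under sufficiently small perturbations of the second-moment matrix. Hence, for $n\ge16$, the bound $s({\cal K})\ge n^2(n+m)/512$ holds on a nonempty open set of second-moment matrices.

*Proof.* Suppose that a sequence of systems has converging second moments, and that their cones ${\cal K}_i$ have descriptions $L_i$ of a common size without slack variables. A small ball about a point $W_0\in{\cal K}$ lies in ${\cal K}_i$ for all large $i$. Normalize $L_i(W_0)=I$ by congruence. Positivity on the ball bounds the coefficients of $L_i$, so a subsequence converges to some $L$.

Every point of ${\cal K}$ eventually lies in ${\cal K}_i$, so $L\ge0$ on ${\cal K}$. Since ${\cal K}$ is open and $L(W_0)=I$, in fact $L>0$ on ${\cal K}$. Conversely, if $L(W)>0$, then $W\in{\cal K}_i$ along the subsequence, and so $W$ lies in the closure of ${\cal K}$. The open set $\{L>0\}$ therefore equals ${\cal K}$, and $s({\cal K})$ is at most the common size. ∎

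## IV. Lower Bound with Slack Variables

Slack variables destroy the orthogonality used above, and Theorem 1 shows that they really help. We now prove that, for $r\le n$, they cannot help more than in that theorem, up to a constant factor.

**Theorem 3.** Let $2\le r\le n/16$, $d=\lfloor n/4\rfloor$, and let $m$ be arbitrary. There is a system (1) of rank $r$ with Gaussian coefficients and ${\cal K}\ne\emptyset$ such that
$$s_{\rm x}({\cal K})>\frac d3\sqrt{r-1}.$$

Note that $r\le d/4$. We first choose the system, then extract a linear factorization from any description, and finally show that this factorization cannot be small.

### A. Choice of the System

The system is built from two generic objects.

**Lemma 1.** Almost every $(U_1,\dots,U_r)\in({\bf R}^{d\times d})^r$ has the following property. If $g\ge1$ and $g^2r<d^2/4$, and if the span of $J_1,\dots,J_r\in{\bf R}^{g\times g}$ contains an invertible matrix, then
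$${\rm rank}\sum_jJ_j\otimes U_j>gd/2.$$

*Proof.* Fix $g$ and $(J_j)$. After an invertible linear change of the $U_j$ and a left multiplication, we may assume $J_1=I$. Fix $U_2,\dots,U_r$ and put $N=\sum_{j\ge2}J_j\otimes U_j$. Consider the complex algebraic cone
$$\{(U,\tau):\ {\rm rank}(I_g\otimes U+\tau N)\le gd/2\}.$$
Its section $\tau=0$ consists of the matrices of rank at most $d/2$, and has dimension at most $3d^2/4$. A hyperplane through the origin lowers the dimension of a cone by at most one. Hence the cone has dimension at most $3d^2/4+1$, and its section $\tau=1$ has dimension at most $3d^2/4$.

The real tuples $(U_j)$ that fail for the given $(J_j)$ thus have codimension at least $d^2/4$. As $(J_j)$ ranges over $g^2r<d^2/4$ parameters, their union is a semialgebraic set of positive codimension. Only finitely many $g$ occur. ∎

**Lemma 2.** There is a $d$-dimensional subspace ${\cal B}\subset{\bf R}^{d\times r}$ with the following property. If $g,s\ge1$ and $gs(2d+r)<d^2(r-1)$, then no map
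$$Z\mapsto\sum_{l=1}^gK_lZN_l,\qquad K_l\in{\bf R}^{s\times d},\quad N_l\in{\bf R}^{r\times s},$$
has a kernel that contains ${\cal B}$ with codimension at most $gs$.

*Proof.* The map has $gs(d+r)$ parameters. The $d$-dimensional subspaces of a kernel of dimension at most $d+gs$ have at most $dgs$ parameters. The excluded subspaces therefore form a semialgebraic set of dimension at most $gs(2d+r)$. The Grassmannian has dimension $d^2(r-1)$, and only finitely many pairs $(g,s)$ occur. ∎

Fix $U_j$ as in Lemma 1. We also require that $U_1$ be invertible and that
$${\bf U}(y):=[U_1y,\dots,U_ry]\in{\bf R}^{d\times r}$$
have rank $r$ for some, and hence for generic, $y$. Both requirements hold almost everywhere. Fix ${\cal B}$ as in Lemma 2, and choose $V_j\in{\bf R}^{d\times d}$ with
$${\cal B}=\{[V_1y,\dots,V_ry]:\ y\in{\bf R}^d\}.$$

Put $H_j={\rm diag}(U_j,V_j)$ and $\Psi(P)=\sum_jH_j^TPH_j$. Then $\Psi(P)>0$ for $P>0$. Let $\xi_0$ be standard Gaussian in ${\bf R}^r$, with entries $\xi_{0j}$. Let $A(\xi_0)$ map the first $2d$ coordinates to the next $2d$ by $\sum_j\xi_{0j}H_j$, let its other entries be zero, and let $B=0$. This system has rank $r$.

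### B. From a Description to a Linear Factorization

**Lemma 3.** For this system ${\cal K}\ne\emptyset$. If ${\cal K}$ has a description of size $s$, there is a linear map $C:{\bf R}^{d\times d}\to{\bf R}^{s\times s}$ with the following property. For every $y\in{\bf R}^d$ there is $b\in{\bf R}^{s\times s}$ such that
$$\|C(D)\,b\|_F={\rm dist}\big(D{\bf U}(y),{\cal B}\big)\quad\text{for all }D. \tag{7}$$
The distance is taken in the Frobenius norm.

*Proof.* Restrict to $X={\rm diag}(X_1,X_2,I)$ with $X_1,X_2\in{\bf S}^{2d}$, and to $Y=0$. Then ${\cal K}$ becomes the nonempty set
$${\cal K}'=\{(X_1,X_2):\ X_2>0,\ \ 0<X_1<\Psi(X_2^{-1})^{-1}\}.$$
Take a description of ${\cal K}'$ of least size. Write it as $L(W)+S$, where $W=(X_1,X_2)$ and $S$ ranges over a linear space ${\cal S}$. We may assume that its size is $s$, since $C$ and $b$ can be padded with zeros.

*Step 1: boundary points.* The space ${\cal S}$ contains no nonzero $S_0\ge0$. Indeed, a matrix is positive definite on $\ker S_0$ exactly when adding a large multiple of $S_0$ makes it positive definite. Restriction to $\ker S_0$ would therefore give a smaller description.

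It follows that the slack matrices stay bounded along any convergent sequence in ${\cal K}'$, since otherwise a normalized limit would be such an $S_0$. So every point $W$ of the closure of ${\cal K}'$ has some $S\in{\cal S}$ with $L(W)+S\ge0$.

Apply this to $W(P)=(\Psi(P)^{-1},P^{-1})$ for $P>0$, and select $S(P)$ semialgebraically. The map
$$\Sigma(P)=\big(L(W(P))+S(P)\big)^{1/2}$$
is semialgebraic. It is thus differentiable at the points of some sequence $P_i\to I$.

*Step 2: supporting functions.* For $P>0$ and $w\in{\bf R}^{2d}$, put $z_j=PH_jw$ and $x=\sum_jH_j^Tz_j$. Define
$$\ell(X_1,X_2)=\sum_jz_j^TX_2z_j-x^TX_1x,$$
$$f(P,Q,w)=\min_{w'}\sum_j\big\|P^{-1/2}(QH_jw-PH_jw')\big\|^2 .$$
The function $f$ is quadratic in $Q$ and continuous for $P>0$. Minimizing the quadratic function of $w'$ gives, for every $P'>0$,
$$\ell(W(P'))=\min_{w'}\sum_j\big\|P'^{-1/2}(z_j-P'H_jw')\big\|^2=f(P',P-P',w). \tag{8}$$
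Hence $\ell\ge0$ on ${\cal K}'$ and $\ell(W(P))=0$.

The minimization of $\ell(W)$ subject to $L(W)+S\ge0$ is thus a strictly feasible semidefinite program of value zero. Its dual optimum is attained. This means that there is $b\in{\bf R}^{s\times s}$ with
$$\ell(W)={\rm tr}\big(b^T(L(W)+S)b\big)\quad\text{for all }W\text{ and all }S\in{\cal S}.$$
Together with (8), this yields
$$\|\Sigma(P+\tau Q)\,b\|_F^2=\tau^2f(P+\tau Q,Q,w).$$
In particular $\Sigma(P)b=0$. For $P=P_i$, dividing by $\tau^2$ and letting $\tau\to0$ gives
$$\|d\Sigma_{P_i}(Q)\,b\|_F^2=f(P_i,Q,w)\quad\text{for all }Q. \tag{9}$$

*Step 3: passage to the limit.* Take
$$w=[y;0],\qquad Q=\hat D:=\begin{bmatrix}0&D^T\\D&0\end{bmatrix}.$$
Put $C_i(D)=d\Sigma_{P_i}(\hat D)$, and let $b_i(y)$ be the matrix in (9). Since $\hat DH_jw=[0;DU_jy]$, we have
$$f(I,\hat D,w)={\rm dist}(D{\bf U}(y),{\cal B})^2.$$

Let $(D_\nu)$ be a basis of ${\bf R}^{d\times d}$, and put $\Gamma_i=\sum_\nu C_i(D_\nu)^TC_i(D_\nu)$. Replace $C_i(D)$ by $C_i(D)(\Gamma_i^{1/2})^+$ and $b_i(y)$ by $\Gamma_i^{1/2}b_i(y)$. Their product is unchanged. Now $C_i$ is bounded, and
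$$\|b_i(y)\|_F^2=\sum_\nu f(P_i,\hat D_\nu,w)$$
is bounded for each $y$. Pass to a subsequence on which $C_i\to C$. For each $y$, any limit point of $b_i(y)$ along this subsequence satisfies (7). ∎

### C. Size of the Factorization

*Proof of Theorem 3.* Suppose that (7) holds with $s\le d\sqrt{r-1}/3$. Select $b=b(y)$ semialgebraically. Fix a point $y_0$ at which $b$ is differentiable and ${\bf U}(y_0)$ has rank $r$.

*Step 1: differentiation.* For $y$ near $y_0$ and $Z\in{\bf R}^{d\times r}$, put
$$\Lambda_y(Z)=C\big(Z{\bf U}(y)^+\big)\,b(y).$$
By (7), $\ker\Lambda_y={\cal B}$, and $C(D)b(y)$ depends on $D$ only through $D{\bf U}(y)$. Hence
$$C(D)b(y)=\Lambda_y(D{\bf U}(y)).$$
Write $\Lambda=\Lambda_{y_0}$, and let $b'$ be the differential of $b$ at $y_0$. If $D{\bf U}(y_0)=0$, then setting $y=y_0+\tau\eta$, dividing by $\tau$ and letting $\tau\to0$ gives
$$C(D)\,b'(\eta)=\Lambda(D{\bf U}(\eta)). \tag{10}$$

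Define linear maps $J_j:{\bf R}^s\to{\bf R}^{s\times d}$ by
$$(J_jv)\,p=\Lambda(pe_j^T)\,v\qquad(v\in{\bf R}^s,\ p\in{\bf R}^d).$$
Let $\pi$ be the orthogonal projector onto the orthogonal complement of the range of ${\bf U}(y_0)$. It has corank $r$. Applying (10) to $D=p\varphi^T\pi$ gives
$$C(p\varphi^T\pi)\,b'(\eta)v=\sum_j(\varphi^T\pi U_j\eta)\,(J_jv)\,p$$
for all $p,\varphi,\eta,v$. So $\sum_jJ_j\otimes\pi U_j$ vanishes on the kernel of the linear map $v\otimes\eta\mapsto b'(\eta)v\in{\bf R}^s$. Consequently,
$${\rm rank}\sum_jJ_j\otimes\pi U_j\le s. \tag{11}$$

*Step 2: the maps $J_j$ have small rank.* Let $g$ be the largest rank in the span of $J_1,\dots,J_r$. We have $g\ge1$ because $\Lambda\ne0$. Put $g_0=\lceil4s/d\rceil$. By the Cauchy–Schwarz inequality,
$$g_0\le1+\tfrac43\sqrt{r-1}\le\tfrac53\sqrt r,\qquad\text{so}\qquad g_0^2r\le\tfrac{25}{9}r^2<\tfrac14d^2 .$$

Suppose $g\ge g_0$. Multiplying all $J_j$ on the left and on the right by suitable fixed matrices gives $g_0\times g_0$ matrices $J_j'$ whose span contains an invertible matrix. The rank in (11) does not increase, and removing $\pi$ adds at most $g_0r$ to it. Lemma 1 then gives
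$$s>g_0d/2-g_0r\ge g_0d/4\ge s,$$
a contradiction. Hence $g<4s/d$.

*Step 3: too few parameters.* Let $J$ be an element of rank $g$ in the span. Every $J_j$ maps $\ker J$ into the range of $J$, since otherwise $J+\tau J_j$ would have larger rank for small $\tau\neq0$ (see [14]).

Let $K_1,\dots,K_g\in{\bf R}^{s\times d}$ be a basis of that range, and let $\Pi$ be the orthogonal projector onto $\ker J$. Then there are $N_l\in{\bf R}^{r\times s}$ with
$$J_j\Pi v=\sum_l(e_j^TN_lv)K_l .$$
Since $\Lambda(Z)v=\sum_j(J_jv)Ze_j$, this means that
$$\Lambda(Z)\Pi=\sum_{l=1}^gK_lZN_l .$$

The kernel of this map contains $\ker\Lambda={\cal B}$. The codimension of ${\cal B}$ in it is at most $gs$, because $\Lambda(Z)(I-\Pi)$ takes values in a space of dimension $gs$. On the other hand,
$$gs(2d+r)<\frac{4s^2}{d}\cdot\frac{9d}{4}=9s^2\le d^2(r-1).$$
This contradicts Lemma 2. By Lemma 3, no description of size $s$ exists. ∎

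**Corollary 3.** For $n\ge32$, $2\le r\le n$ and arbitrary $m$,
$$\frac{n\sqrt r}{120}\le\bar s_{\rm x}(n,m,r)\le n\big(2\lceil\sqrt r\rceil+1\big).$$

*Proof.* The upper bound is Theorem 1. For the lower bound, apply Theorem 3 with $r'=\min\{r,\lfloor n/16\rfloor\}\ge2$. We have $r'-1\ge r/64$ and $d\ge n/5$. ∎

## V. Examples and Scope

### A. Comparison of Sizes

Let $n=m=100$, and take Case B with $T=100$ and all $\rho_t=\rho$. The cone has dimension 15,050. Its boundary lies in the zero set of
$$\det X\cdot\det\big(\det(X)X-W^T\Phi({\rm adj}X)W\big),$$
which has degree $n^2+2n=10{,}200$. Theorems 1 and 2 give the following sizes.

| $\rho$ | $r$ | Size of (2) | Necessary without slack variables | Sufficient with slack variables |
|---|---|---|---|---|
| 5 | 500 | 50,100 | 44,000 | 4,700 |
| 24 | 2,400 | 240,100 | 120,000 | 9,900 |

### B. Unstable Systems

The systems constructed above are stable without control, but this is inessential. Replacing $A$ by $A+BF_0$ transforms ${\cal K}$ by the linear bijection $Y\mapsto Y-F_0X$, and so preserves $r$, $s({\cal K})$ and $s_{\rm x}({\cal K})$.

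In Case A and in Theorem 3, the proofs use only $Y=0$. For $m\ge1$, we may therefore let the $(1,1)$ entry of $B$ be one of the existing noise variables. In these cases and in Case B, a suitable $F_0$ makes one linear function of the state obey $z_{k+1}=2\gamma_kz_k$, with $\gamma_k$ standard Gaussian. The lower bounds thus also hold for systems that are unstable and stabilizable.

### C. Other Parametrizations of the Gains

The results do not say that every method of finding a stabilizing gain needs a large LMI. The standard covariance formulation
$${\cal Z}=\begin{bmatrix}X&Y^T\\Y&Z\end{bmatrix}>0,\qquad X>E[G{\cal Z}G^T]$$
has size $2n+m$ and also produces every stabilizing gain as $YX^{-1}$. Its matrix $X$ bounds the second moment of the state, and $X^{-1}$ need not be a Lyapunov matrix. The cone ${\cal K}$ is the relevant set when the Lyapunov function itself is constrained or shared with other conditions.

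For $m=O(n)$, Corollary 3 separates the two formulations. The covariance formulation always has size $O(n)$, whereas the Lyapunov formulation can require size of order $n^{3/2}$ with any number of slack variables. We have not optimized the constants, and Theorem 3 exceeds $2n+m$ only when $n$ is of the order of $10^4$ or larger.

## VI. Conclusion

We showed that the synthesis LMI of [1] has optimal worst-case size, up to a constant factor, among all LMIs with the same variables and solutions. Its rank-reduced form is asymptotically optimal when $n,r\to\infty$ with $r=o(n(n+m))$. With slack variables, the optimal worst-case order is $n\sqrt r$ for $2\le r\le n$.

Two questions remain open. One is the leading constant without slack variables when $r$ is comparable with $n(n+m)$. The other is the order with slack variables when $r$ is unrestricted, which our results place between $n^{3/2}$ and $n^2$ for $m=O(n)$.
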